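# WHAT THE TRAINING LOSS CAN TELL: OPTIMAL VALUE RECONSTRUCTION FOR GROUP-ANCHORED CRITICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning (RL) for large language models (LLMs) commonly samples a group of $G$ rollouts per prompt. Group-Anchored Value Estimation (GAVE) uses this group both to train a critic and to estimate a prompt prior that converts the critic's output into a value. Its guarantee is restricted to binary rewards and depends on a logit error that training does not control and that can be infinite. In this work, we bound the value error by the critic's excess training loss $\mathcal E$. For rewards taking $C$ values in $[0,1]$ and for every critic, reconstruction with the unsmoothed leave-one-out prior has mean squared error at most

$$\frac{\mathcal E}{2}+(1+o(1))\,\frac{C-1}{eG}.$$

Both constants are worst-case optimal among rules that observe the other rollouts through their rewards. No bound of this form holds with pseudocount smoothing, or even with the true prior. A scalar variant attains $\mathcal E/2+(1+o(1))/(eG)$ for every reward distribution on $[0,1]$. We also determine, for every finite reward set, the exact factor by which reconstruction can amplify an error in the prior. This last result contains the original binary theorem and supplies the analysis that was left open for nonbinary rewards.

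## 1 INTRODUCTION

When an LLM is rewarded only for its final answer, a value function is a standard tool for deciding which earlier decisions deserve credit. PPO learns this function with a critic (Schulman et al., 2017). RLOO and GRPO instead compare several responses to one prompt, which measures the difficulty of the prompt but does not distinguish intermediate states (Ahmadian et al., 2024; Shao et al., 2024).

GAVE (Anonymous, 2027) combines the two approaches. Its critic learns the log-likelihood ratio that a history provides about the outcome, and the other rollouts in the group supply the prior. The main theorem of that work bounds the expected absolute value error by the prior error plus one quarter of the critic's expected logit error. The prior term is $\mathcal O(G^{-1/2})$.

This guarantee leaves two gaps. First, the logit error is not what training minimizes. It is infinite for every real-valued critic as soon as some histories settle an initially uncertain outcome. Second, the theorem covers only binary rewards, and the error analysis of GAVE's categorical extension is stated as future work. We therefore ask: *does a small group-conditional training loss guarantee accurate values, and what is the least possible cost of a finite group?*

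The answer depends on the prior. A small loss gives no such guarantee with the smoothed prior used by GAVE. With the pseudocounts removed, it gives a mean squared error bound with an $\mathcal O(C/G)$ remainder, without assumptions on the critic, the history distribution, or the prompt's difficulty. The proof compares the reconstruction with the prediction made during training, which includes the rollout's own outcome in the group counts. A Laplace-transform argument bounds the cost of deleting this outcome, uniformly over all critics.

We prove lower bounds matching both leading constants, and we extend the guarantee to arbitrary bounded rewards. We also generalize the original absolute-error theorem to every finite reward set with the best possible prior coefficient. That coefficient equals one exactly when the reward is binary.

## 2 PRELIMINARIES

### 2.1 GROUPED ROLLOUTS WITH TERMINAL REWARDS

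Fix a prompt, a policy, and a step. Let $s$ be a rollout's state at that step and $R=r_Y$ its terminal reward, where $Y\in\{0,\dots,C-1\}$ and $C\ge2$. After an affine rescaling,

$$0=r_0<r_1<\dots<r_{C-1}=1.$$

An *instance* consists of the prior $p_c=P(Y=c)$ and the densities $\mu_c$ of $s$ given $Y=c$, with respect to a common measure $\nu$. Zero probabilities and zero densities are allowed unless stated otherwise. Write $\eta_c(s)=P(Y=c\mid s)$ and $V(s)=\mathbb E[R\mid s]$.

The rollout has $m=G-1\ge1$ independent siblings. Their reward counts $J\sim\operatorname{Multinomial}(m,p)$ are independent of $(s,Y)$. The counts of the full group are $K=J+\mathbf e_Y$, where $\mathbf e_c$ is a coordinate vector. We use $\operatorname{TV}(p,q)=\frac12\|p-q\|_1$ and natural logarithms.

### 2.2 GROUP-ANCHORED VALUE ESTIMATION

A *critic* is a measurable map $f$ from states to $\mathbb R^C$, fixed before the group is drawn. For a nonzero vector $k\ge0$ and $z\in\mathbb R^C$, define

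$$v(k,z)=\frac{\sum_c k_ce^{z_c}r_c}{\sum_c k_ce^{z_c}}. \tag{1}$$

Only differences between coordinates of $z$ matter, so a binary critic is a scalar. When the densities are positive, the exact evidence is $\Delta_c=\log(\mu_c/\mu_0)$, and $V(s)=v(p,\Delta(s))$. GAVE outputs $v(J+\alpha\mathbf 1,f(s))$ with a pseudocount $\alpha>0$.

Training is based on the two distributions

$$w_c=P(Y=c\mid s,K)=\frac{K_c\mu_c(s)}{\sum_lK_l\mu_l(s)},\qquad \widehat w_c=\frac{K_ce^{f_c(s)}}{\sum_lK_le^{f_l(s)}}.$$

The formula for $w$ is that of Anonymous (2027, Propositions 1 and 3). It follows from $P(Y=c\mid K)=K_c/G$ and the independence of $s$ and $K$ given $Y$. The training loss is $\mathcal L(f)=-\mathbb E\log\widehat w_Y$, and its excess over the infimum among all critics is

$$\mathcal E(f):=\mathcal L(f)-\inf_{f'}\mathcal L(f')=\mathbb E\operatorname{KL}(w\|\widehat w). \tag{2}$$

When $\Delta$ is finite, define the logit error

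$$h(s)=\max_c\,(f_c-\Delta_c)(s)-\min_c\,(f_c-\Delta_c)(s).$$

For $C=2$ and any prior estimate $q$, Anonymous (2027, Proposition 2) proves

$$\mathbb E|v(q,f(s))-V(s)|\le \operatorname{TV}(p,q)+\tfrac14\mathbb E h(s). \tag{3}$$

Appendix A.1 verifies Eq. (2) and shows that $\mathcal E(f)\le\mathbb E\min\{h,h^2/8\}$. A small logit error thus implies a small excess loss. The converse fails.

## 3 METHOD

We first show that a guarantee in terms of the loss restricts the choice of prior (Section 3.1). We then prove such a guarantee for the unsmoothed prior (Section 3.2) and give the sharp generalization of Eq. (3) (Section 3.3).

### 3.1 CHOICE OF THE PROMPT PRIOR

A group in which every rollout fails contributes zero loss, whatever the critic predicts. Any prior that gives success positive probability can expose this unconstrained prediction.

**Proposition 1 (Failure of the smoothed and true priors).** *Let $C=2$, $G\ge2$, and $\alpha>0$. There is a sequence of instances and critics with $\mathcal E(f)\to0$ along which the mean squared errors of both $v(J+\alpha\mathbf 1,f(s))$ and $v(p,f(s))$ tend to $1$.*

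See Appendix A.2 for the proof. Moderate logits already cause the problem. Take $G=8$, $\alpha=1/2$, and a prompt that is never solved. The scalar critic $\log15$ has zero loss, yet its smoothed reconstruction is $1/2$.

We therefore keep the training objective and reconstruct with the raw sibling counts:

$$\widehat V=v(J,f(s)). \tag{4}$$

Eq. (1) is well defined when some counts vanish. Since $\widehat V$ depends on its own rollout only through $s$, it remains a valid policy-gradient baseline.

### 3.2 VALUE ERROR FROM THE TRAINING LOSS

Set $\beta_2=\beta_3=1$ and $\beta_G=\bigl(1-\frac1{G-2}\bigr)^{G-3}$ for $G\ge4$. This sequence decreases to $1/e$, and $\beta_8<0.402$.

**Theorem 1 (Reconstruction from the training loss).** *For every instance, every critic, and every $G\ge2$,*

$$\mathbb E(\widehat V-V)^2\le\frac{\mathcal E(f)}2+\frac{\beta_G\,C}{G}. \tag{5}$$

*Moreover, there is a sequence $\xi_G\to0$, depending only on $G$, such that*

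$$\mathbb E(\widehat V-V)^2\le\frac{\mathcal E(f)}2+(1+\xi_G)\frac{C-1}{eG}. \tag{6}$$

Appendices A.3 and A.4 prove the two bounds. Both remain finite when the exact evidence is infinite, and both can be averaged over prompts. When $\Delta$ is finite, the proof also allows $\mathcal E(f)/2$ in Eq. (5) to be replaced by $\mathbb E\tanh^2(h/4)\le\frac14\mathbb Eh$. By comparison, Eq. (3) bounds the squared error, through $x^2\le|x|$, with a remainder of order $G^{-1/2}$.

Squared error has a direct meaning for policy optimization, because

$$\mathbb E(R-\widehat V)^2=\mathbb E(R-V)^2+\mathbb E(\widehat V-V)^2.$$

Theorem 1 therefore bounds the extra second moment of the Monte Carlo advantage relative to a perfect critic.

The dependence on $C$ can be removed by changing what the critic learns. Let the reward have any distribution on $[0,1]$, and let $f$ be scalar. Define weights $\omega_j$ from the sibling rewards by

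$$\sum_{j=0}^m\omega_jz^j=\prod_{l=1}^m(1-R_l+R_lz).$$

Use the loss and reconstruction

$$\overline{\mathcal L}(f)=-\mathbb E\sum_{j=0}^m\omega_j\left[R\log\frac{(j+1)e^{f(s)}}{(j+1)e^{f(s)}+m-j}+(1-R)\log\frac{G-j}{je^{f(s)}+G-j}\right],$$

$$\overline V=\sum_{j=0}^m\omega_j\,\frac{je^{f(s)}}{je^{f(s)}+m-j}.$$

These formulas round each reward randomly to a bit and then average over the rounding exactly. The weights take $\mathcal O(G^2)$ operations per rollout. For binary rewards, the formulas reduce to $\mathcal L$ and $\widehat V$.

**Corollary 1 (Arbitrary bounded rewards).** *For every joint law of $(s,R)$ with $R\in[0,1]$ and every scalar critic,*

$$\mathbb E(\overline V-V)^2\le\frac{\overline{\mathcal L}(f)-\inf\overline{\mathcal L}}2+\frac1G\min\left\{2\beta_G,\ \frac{1+\xi_G}{e}\right\}.$$

The reduction to Theorem 1 appears in Appendix A.5.

### 3.3 SHARP STABILITY FOR FINITE REWARD SETS

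We now return to absolute error and an arbitrary prior estimate. Define

$$\kappa=1+\max\{r_{C-2},\ 1-r_1\}.$$

Thus $\kappa=1$ for binary rewards, and $3/2\le\kappa<2$ whenever $C\ge3$.

**Theorem 2 (Exact amplification factor).** *Suppose the densities $\mu_c$ are positive. For every prior estimate $q$ and every critic,*

$$\mathbb E|v(q,f(s))-V(s)|\le\kappa\operatorname{TV}(p,q)+\mathbb E\tanh\frac{h(s)}4. \tag{7}$$

*For each reward set, $\kappa$ is the smallest coefficient for which this holds, even when $f=\Delta$.*

Appendix A.6 contains the proof. Since $\tanh x\le x$ for $x\ge0$, Eq. (7) implies Eq. (3). It also shows that non-amplification is special to binary rewards. With rewards $\{0,\frac12,1\}$, the exact factor is already $3/2$.

**Corollary 2 (Finite-sample categorical reconstruction).** *Under the same assumption, for every $\alpha\ge0$,*

$$\mathbb E|v(J+\alpha\mathbf 1,f(s))-V(s)|\le\mathbb E\tanh\frac h4+\frac\kappa2\sum_{c}\frac{\sqrt{mp_c(1-p_c)+\alpha^2(1-Cp_c)^2}}{m+C\alpha}.$$

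*For $\alpha=0$, the last term is at most $\frac\kappa2\sqrt{(C-1)/m}$.*

We derive this in Appendix A.7. It gives the analysis left open in Appendix D of Anonymous (2027), and at $C=2$ it implies Corollary 1 of that paper.

## 4 OPTIMALITY

### 4.1 THE LEADING CONSTANTS

A *reward-based rule* is a $[0,1]$-valued function $\widetilde V$ of the sibling rewards, the state $s$, and the entire function $f$. It may depend on $G$ and the reward values, but it is not given the instance. This class includes every method of smoothing the empirical prior, clipping the critic, or mixing the critic with a leave-one-out baseline.

**Theorem 3 (Optimal constants).** *Let $2\le C\le G$. Suppose a reward-based rule satisfies*

$$\mathbb E(\widetilde V-V)^2\le A\,\mathcal E(f)+\delta$$

*for all instances and critics, with $A<\infty$. Then*

$$\delta\ge\frac1{eG}\sum_{c=1}^{C-1}\left(r_c-2\sqrt{C/G}\right)_+^2. \tag{8}$$

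*If a sequence of such rules has a common coefficient $A$ and $\delta\to0$, then $A\ge1/2$.*

The constructions are in Appendix A.8. For binary rewards, Eq. (8) is $(1-o(1))/(eG)$, which matches Theorem 1 and Corollary 1. For any $C=o(G)$, taking $r_1$ close to one gives $(1-o(1))(C-1)/(eG)$. Eq. (6) is therefore asymptotically exact in the worst case over reward sets of size $C$.

### 4.2 THE DEPENDENCE ON THE NUMBER OF REWARDS

The order $C/G$ is necessary for every fixed reward set, even when the rule has more information.

**Proposition 2 (Optimal rate).** *Fix any $C$ reward values and any $G\ge2$. For every estimator that knows $\mu_0,\dots,\mu_{C-1}$ and observes $s$ and the complete sibling rollouts, some instance satisfies*

$$\mathbb E|\widetilde V-V|\ge\frac1{200}\min\left\{1,\sqrt{C/G}\right\}.$$

Appendix A.9 proves this bound. With exact categorical evidence, the minimax absolute error is consequently of order $\min\{1,\sqrt{C/G}\}$, and the minimax squared error is of order $\min\{1,C/G\}$.

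Corollary 1 does not contradict this result. Its ideal critic is $\operatorname{logit}V(s)-\operatorname{logit}\mathbb ER$. For nonbinary rewards this critic depends on $p$, so it carries information that categorical evidence omits.

## 5 RELATED WORK

**Group information in value estimation.** The closest work is Anonymous (2027). The prior–evidence decomposition, the group-conditional loss, its categorical extension, and Eq. (3) are theirs. Our proof of Theorem 2 reuses their algebraic inequality for the two extreme rewards, and Corollary 2 follows their bias–variance calculation. Venkatraman et al. (2026) and Manvi et al. (2026) study critics that read the sibling trajectories themselves. Such critics lie outside the class in Theorem 3.

**Stability of Bayesian updates.** McDonald and Yüksel (2020, Lemma 3.2) bound the expected expansion of total variation under a Bayes update by two minus the channel's Dobrushin coefficient. They also give a three-state example in which expansion occurs. Theorem 2 identifies the exact channel-independent factor for the posterior mean. Its $\tanh$ term is the known comparison between total variation and the Hilbert metric (Cohen and Fausti, 2023).

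**Importance sampling and contrastive learning.** With exact evidence, Eq. (4) is a self-normalized importance sampling estimator. Theorem 2.1 of Agapiou et al. (2017) then bounds its squared error by $m^{-1}\mathbb E\sum_c\eta_c^2/p_c\le C/m$. The order of our remainder is thus known for a perfect critic. Theorem 1 establishes it for every critic and identifies the optimal worst-case constant.

Up to a term independent of $f$, the GAVE loss is an InfoNCE loss (van den Oord et al., 2018). Oko et al. (2025) and Li et al. (2026) transfer contrastive excess risk to downstream error. The posterior bound in Proposition 2 onward of Oko et al. uses the true marginal, and its constants depend on bounds for the scores and density ratios. For the loss studied here, Proposition 1 shows that the true marginal admits no distribution-free guarantee.

**Leave-one-out analysis.** Comparing predictions with and without one observation is a classical technique (Bousquet and Elisseeff, 2002; Forster and Warmuth, 2002). The constant $1/e$ is familiar from bounds on the expected missing mass (Berend and Kontorovich, 2012). Lemma 1 below shows that it also governs deletion under arbitrary softmax weights. Random rounding of bounded rewards is borrowed from the bandit literature (Agrawal and Goyal, 2012).

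## 6 CONCLUSION

With the unsmoothed leave-one-out prior, the group-conditional loss controls the value error of every critic. The squared error is at most half the excess loss plus an asymptotically optimal remainder $(C-1)/(eG)$. A scalar variant retains the binary guarantee for all bounded rewards. For absolute error, the exact amplification factor extends the original stability theorem to every finite reward set.

Our results concern the population loss under the policy being evaluated. We do not analyze how quickly training reduces that loss, and we report no experiments. For a particular reward set with $C\ge3$, we determine the order of the optimal remainder but not its leading constant.

## A PROOFS

### A.1 AUXILIARY FACTS

The mean rewards under two distributions differ by at most their total variation distance. We also use the following refinement of Pinsker's inequality (see Fedotov et al., 2003):

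$$\operatorname{KL}(a\|b)\ge2\operatorname{TV}(a,b)^2+\tfrac49\operatorname{TV}(a,b)^4. \tag{9}$$

**Exponential tilts.** Suppose $b_c\propto a_ce^{z_c}$, and let $h=\max_c z_c-\min_c z_c$. Then

$$\operatorname{KL}(a\|b)\le\min\{h,h^2/8\},\qquad\operatorname{TV}(a,b)\le\tanh(h/4). \tag{10}$$

Indeed, $\operatorname{KL}(a\|b)=\log\mathbb E_ae^z-\mathbb E_az$. This is at most $h$, and it is at most $h^2/8$ by Hoeffding's lemma. For the second bound, the tilt changes the log-odds of any nontrivial event by at most $h$. The sigmoid satisfies $\sup_x[\sigma(x+h)-\sigma(x)]=\tanh(h/4)$.

**The excess loss.** Conditioning on $(s,K)$ gives

$$\mathcal L(f)=-\mathbb E\log w_Y+\mathbb E\operatorname{KL}(w\|\widehat w).$$

Choose $\nu$ to be the sum of the class-conditional laws, so that $\nu$ is finite and $\mu_c\le1$. For the critics $f_c=\log(\mu_c+1/n)$, we have $\widehat w_Y\to w_Y$ and $-\log\widehat w_Y\le\log(2G/\mu_Y(s))$. This upper bound is integrable because $x\log(1/x)$ is bounded on $(0,1]$. Dominated convergence gives $\inf\mathcal L=-\mathbb E\log w_Y$, proving Eq. (2).

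### A.2 PROOF OF PROPOSITION 1

*Proof.* Use a single state, success probability $\epsilon\downarrow0$, and $f=(0,2\log(1/\epsilon))$. Then $\Delta=0$ and $V=\epsilon$. When $K_1=0$, the distributions $w$ and $\widehat w$ agree. Eq. (10) therefore gives

$$\mathcal E(f)\le2\log(1/\epsilon)\,P(K_1>0)\le2G\epsilon\log(1/\epsilon)\to0.$$

The reconstructed odds are at least $\alpha\epsilon^{-2}/(m+\alpha)$ with the smoothed prior and at least $1/\epsilon$ with the true prior. Both reconstructions tend to one. ∎

### A.3 PROOF OF THEOREM 1: THE FINITE-GROUP BOUND

The main step controls the effect of one additional count.

**Lemma 1 (Cost of deleting an outcome).** *For every $z\in\mathbb R^C$ and every class $c$,*

$$p_c\,\mathbb E_J\Bigl[(v(J,z)-r_c)^2-(v(J+\mathbf e_c,z)-r_c)^2\Bigr]\le\frac{\beta_G}{G}.$$

*Proof.* Put $a_l=e^{z_l}$ and

$$Z=\sum_lJ_la_l,\qquad B=\sum_{l\ne c}J_la_l,\qquad N=\sum_{l\ne c}J_la_l(r_l-r_c).$$

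Then $Z>0$ and $|N|\le B$. Using $x^{-2}=\int_0^\infty te^{-tx}\,dt$, the expression in brackets is

$$N^2\left(\frac1{Z^2}-\frac1{(Z+a_c)^2}\right)\le\int_0^\infty t\,B^2e^{-tZ}(1-e^{-ta_c})\,dt. \tag{11}$$

Define

$$\varphi(t)=p_c+\sum_{l\ne c}p_le^{-ta_l},\qquad y(t)=p_c(1-e^{-ta_c}),$$

so that $0\le y\le\varphi$. The multinomial generating function gives

$$\mathbb E\,e^{-uB-tJ_ca_c}=(\varphi(u)-y(t))^m.$$

Differentiate twice in $u$ and set $u=t$:

$$\mathbb E[B^2e^{-tZ}]=m\varphi''(\varphi-y)^{m-1}+m(m-1)(\varphi')^2(\varphi-y)^{m-2}.$$

The second term is absent when $m=1$.

For each integer $n\ge1$, maximizing over $y\in[0,\varphi]$ gives

$$ny(\varphi-y)^{n-1}\le(1-1/n)^{n-1}\varphi^n,$$

with $0^0=1$. The coefficient decreases in $n$. It is therefore at most $\beta_G$ for $n=m$, and also for $n=m-1$ when $m\ge2$. Since $\varphi''\ge0$, we obtain

$$y\,\mathbb E[B^2e^{-tZ}]\le\beta_G\bigl(\varphi''\varphi^m+m(\varphi')^2\varphi^{m-1}\bigr)=\frac{\beta_G}G(\varphi^G)''.$$

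Multiply Eq. (11) by $p_c$ and take expectations. The quantity in the lemma is at most

$$\frac{\beta_G}G\int_0^\infty t\,(\varphi^G)''(t)\,dt=\frac{\beta_G}G\bigl(\varphi(0)^G-\varphi(\infty)^G\bigr)=\frac{\beta_G}G(1-p_c^G).$$

The integration by parts is valid because $\varphi'$ decays exponentially. ∎

*Proof of Eq. (5).* Let

$$W=\mathbb E[R\mid s,K]=\sum_cw_cr_c,\qquad\widehat W=v(K,f(s))=\sum_c\widehat w_cr_c.$$

Independence of the siblings gives $\mathbb E[R\mid s,J]=V$. Orthogonality of conditional expectations then yields

$$\begin{aligned}
\mathbb E(\widehat V-R)^2&=\mathbb E(\widehat V-V)^2+\mathbb E(V-R)^2,\\
\mathbb E(\widehat W-R)^2&=\mathbb E(\widehat W-W)^2+\mathbb E(W-R)^2,\\
\mathbb E(V-R)^2&=\mathbb E(V-W)^2+\mathbb E(W-R)^2.
\end{aligned}$$

Combining these gives the identity

$$\mathbb E(\widehat V-V)^2=\mathbb E(\widehat W-W)^2+\sum_cS_c-\mathbb E(W-V)^2, \tag{12}$$

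where

$$S_c=\mathbb E\Bigl[\mathbf 1\{Y=c\}\bigl((\widehat V-r_c)^2-(\widehat W-r_c)^2\bigr)\Bigr].$$

Apply Lemma 1 with $z=f(s)$ and integrate against $\mu_c$. This gives $S_c\le\beta_G/G$. By Eq. (9),

$$\mathbb E(\widehat W-W)^2\le\mathbb E\operatorname{TV}(w,\widehat w)^2\le\mathcal E(f)/2.$$

Dropping the last term of Eq. (12) proves Eq. (5). Using Eq. (10) in place of Eq. (9) gives the version with $\mathbb E\tanh^2(h/4)$. ∎

### A.4 PROOF OF THEOREM 1: THE SHARP CONSTANT

We now retain the negative term in Eq. (12). It cancels half of the deletion cost of the frequent classes.

*Proof of Eq. (6).* Write $D=\mathbb E(\widehat V-V)^2-\mathcal E(f)/2$. If the claim fails, there are $\epsilon>0$ and a sequence of reward sets, instances, and critics with $G\to\infty$ and

$$GD\ge(1+\epsilon)(C-1)/e. \tag{13}$$

Eq. (5) and $\beta_G\to1/e$ force $C$ to remain bounded. Pass to a subsequence on which $C$ is constant and $p$ converges. Let $H$ be the nonempty set of classes with positive limiting probability. All limits below are along this subsequence.

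**Step 1: the training predictions approach the posterior.** Eqs. (9) and (12) give

$$0<D\le\sum_cS_c-\mathbb E(W-V)^2-\tfrac29\,\mathbb E\operatorname{TV}(w,\widehat w)^4. \tag{14}$$

Since $\sum_cS_c\le C/G$, it follows that $\mathbb E\operatorname{TV}(w,\widehat w)\to0$.

The variables $s$ and $K$ are independent given $Y$. The chain rule for mutual information and the bound $\operatorname{KL}\le\chi^2$ therefore give

$$\mathbb E\operatorname{KL}(w\|\eta)=I(Y;K\mid s)\le I(Y;K)=\mathbb E\operatorname{KL}(K/G\,\|\,p)\le\frac{C-1}G.$$

Hence $\mathbb E\operatorname{TV}(\widehat w,\eta)\to0$ and $\mathbb E|\widehat W-V|\to0$.

**Step 2: the deletion cost of a frequent class.** For $c\in H$, define

$$Q_c=\mathbb E[\eta_c(V-r_c)^2\mid Y=c]=\frac{\mathbb E[\eta_c^2(V-r_c)^2]}{p_c},\qquad Q=\sum_{c\in H}Q_c,$$

where $\eta_c$ and $V$ are evaluated at $s$. On $\{Y=c\}$, Eq. (1) gives

$$\widehat V-r_c=\frac{\widehat W-r_c}{1-\widehat w_c/K_c}.$$

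Let $F_c=\{K_c\ge Gp_c/2\}$. Hoeffding's inequality bounds the probability of its complement by $e^{-Gp_c^2/2}=o(1/G)$. The integrand defining $S_c$ has absolute value at most one, so this complement contributes $o(1/G)$.

On $F_c$, we have $(1-\widehat w_c/K_c)^{-2}-1=2\widehat w_c/K_c+\mathcal O(G^{-2})$ uniformly. Thus

$$GS_c=2\,\mathbb E\left[\mathbf 1\{Y=c\}\mathbf 1_{F_c}\frac G{K_c}\,\widehat w_c\,(\widehat W-r_c)^2\right]+o(1)=2Q_c+o(1).$$

The last equality uses Step 1, the boundedness of $G/K_c$ on $F_c$, and the convergence $K_c/G-p_c\to0$ in probability.

**Step 3: the negative term.** Put $b_c(s)=\eta_c(s)(r_c-V(s))/p_c$ for $c\in H$, and $b_c=0$ otherwise. Let $\bar b=\sum_cp_cb_c$. With $Y_1,\dots,Y_m$ the sibling classes and $Y_G=Y$, define

$$U=\frac1G\sum_{j=1}^G\bigl(b_{Y_j}(s)-\bar b(s)\bigr).$$

This is a function of $(s,K)$. Given $(s,Y)$, the sibling terms are independent and centered, each with variance at most $\sum_cp_cb_c(s)^2$. This variance bound has expectation $Q$, and the remaining term is uniformly bounded. Consequently,

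$$\mathbb EU^2\le\frac QG+\mathcal O(G^{-2}),$$

$$\mathbb E[(W-V)U]=\mathbb E[(R-V)U]=\frac{\mathbb E[(R-V)\,b_Y(s)]}G=\frac QG.$$

The inequality $(W-V)^2\ge2(W-V)U-U^2$ now gives $G\,\mathbb E(W-V)^2\ge Q-o(1)$.

**Step 4: summing over classes.** Apply Lemma 1 to the classes outside $H$. Eq. (14) and Steps 2 and 3 give

$$GD\le\frac{C-|H|}e+Q+o(1).$$

Since $|V-r_c|\le1-\eta_c$, each $Q_c$ is at most $\max_{x\in[0,1]}x(1-x)^2=4/27$. If $|H|\ge2$, then

$$Q\le\frac{4|H|}{27}\le\frac{8(|H|-1)}{27}\le\frac{|H|-1}e.$$

If $H=\{c\}$, then $p_c\to1$ and $Q\le\mathbb E[1-\eta_c]/p_c=(1-p_c)/p_c\to0$. In both cases $GD\le(C-1)/e+o(1)$, contradicting Eq. (13). ∎

### A.5 PROOF OF COROLLARY 1

*Proof.* Given the rollouts, independently replace each reward by a Bernoulli variable with that mean. The resulting state–bit pairs are i.i.d. and form a binary instance with the same value function $V$.

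Given the original rollouts, the number of sibling ones equals $j$ with probability $\omega_j$, independently of the rollout's own bit. Thus $\overline{\mathcal L}$ is the training loss of this binary instance, and $\overline V$ is the conditional expectation of its reconstruction $\widehat V$. Jensen's inequality gives $\mathbb E(\overline V-V)^2\le\mathbb E(\widehat V-V)^2$. Apply Theorem 1 with $C=2$. ∎

### A.6 PROOF OF THEOREM 2

*Proof.* Let $u(s)=v(q,\Delta(s))$. Eq. (10) gives $|v(q,f)-u|\le\tanh(h/4)$. It remains to bound $\mathbb E|V-u|$.

The density of $s$ is $d_p=\sum_cp_c\mu_c$. Since $\sum_cq_c\mu_c(r_c-u)=0$,

$$d_p\,(V-u)=\sum_c(p_c-q_c)\,\mu_c\,(r_c-u). \tag{15}$$

Write $p-q=\sum_{a,b}\tau_{ab}(\mathbf e_a-\mathbf e_b)$, where the sum is over $p_a>q_a$ and $q_b>p_b$. The coefficients can be chosen nonnegative with total $\operatorname{TV}(p,q)$. It suffices to show, for each such pair, that

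$$\int\bigl|\mu_a\,(r_a-u)-\mu_b\,(r_b-u)\bigr|\,d\nu\le\kappa. \tag{16}$$

Set $\rho=\kappa-1$ and $n=C-1$. If $C\ge3$, then $\rho\ge1/2$ and all interior rewards lie in $[1-\rho,\rho]$. Each interior reward is therefore within $\rho$ of $u\in[0,1]$. If either $a$ or $b$ is interior, the integral is at most $1+\rho$.

Otherwise $\{a,b\}=\{0,n\}$, and the integrand is $\mu_0u+\mu_n(1-u)$. Since $q_b>0$, we may define

$$\lambda=\frac{q_n}{q_0+q_n},\qquad u_*=\frac{\lambda\mu_n}{\lambda\mu_n+(1-\lambda)\mu_0}.$$

As in the binary proof of Anonymous (2027),

$$\mu_0u_*+\mu_n(1-u_*)=\frac{\mu_0\mu_n}{\lambda\mu_n+(1-\lambda)\mu_0}\le\lambda\mu_0+(1-\lambda)\mu_n,$$

because the difference after clearing the denominator is $\lambda(1-\lambda)(\mu_0-\mu_n)^2$. For $C=2$, we have $u=u_*$, and integration proves Eq. (16).

For $C\ge3$, the value $u(s)$ is a convex combination of $u_*(s)$ and a number in $[1-\rho,\rho]$. The integrand is affine in $u$, so it is at most

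$$\max\{\lambda,\rho\}\,\mu_0+\max\{1-\lambda,\rho\}\,\mu_n.$$

One of $\lambda$ and $1-\lambda$ is at most $1/2\le\rho$. The integral is therefore at most $1+\rho$, proving Eq. (7).

**Sharpness.** Take $f=\Delta$. For $C=2$, a single state gives equality. For $C\ge3$, reflect the rewards if necessary so that $\rho=r_{n-1}$. Use two states, with

$$\mu_n=(1-\epsilon,\epsilon),\qquad\mu_{n-1}=(\epsilon,1-\epsilon),$$

and all other $\mu_c$ uniform. Set

$$p=(1-\tau)\mathbf e_0+\tau\mathbf e_n,\qquad q=(1-\tau)\mathbf e_0+\tau\mathbf e_{n-1}.$$

As $\tau\downarrow0$, we have $u\to0$ at both states. By Eq. (15),

$$\frac{\mathbb E|V-u|}{\operatorname{TV}(p,q)}\to|1-\epsilon-\epsilon\rho|+|\epsilon-(1-\epsilon)\rho|.$$

Letting $\epsilon\downarrow0$ gives $1+\rho=\kappa$. ∎

### A.7 PROOF OF COROLLARY 2

*Proof.* The prior $q=(J+\alpha\mathbf 1)/(m+C\alpha)$ is independent of $s$, so Theorem 2 applies conditionally on $J$. Its coordinates satisfy

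$$\mathbb E(q_c-p_c)^2=\frac{mp_c(1-p_c)+\alpha^2(1-Cp_c)^2}{(m+C\alpha)^2}.$$

Bound each $\mathbb E|q_c-p_c|$ by the square root of this expression and sum. For $\alpha=0$, Cauchy–Schwarz gives $\sum_c\sqrt{p_c(1-p_c)}\le\sqrt{C-1}$. ∎

### A.8 PROOF OF THEOREM 3

Every finite instance below is realized by a two-step policy whose first token determines $s$ and whose second token determines $R$.

*Proof.* **The remainder.** Use states $0,\dots,C-1$ and the critic $f_c(j)=M\mathbf 1\{j=c\}$. Define an instance $P$ by

$$p_c=\frac1G\quad(c\ge1),\qquad p_0=1-\frac{C-1}G,\qquad\mu_c(j)=\frac{e^{f_c(j)}}{e^M+C-1}.$$

The critic has zero excess loss, so the rule's squared error under $P$ is at most $\delta$.

For each $c\ge1$, define another instance $P_c$. Its state is always $c$, and its reward distribution is $p$ conditioned on $Y\ne c$. The same critic again has zero excess loss, because $f_l(c)=0$ for every class $l$ that can occur. The value under $P_c$ is at most $(C-2)/(G-1)\le C/G$. Hence

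$$\bigl(\mathbb E_{P_c}\widetilde V^2\bigr)^{1/2}\le C/G+\sqrt\delta.$$

The rule's input has the same law under $P_c$ as under $P$ conditioned on $\{s=c,\ J_c=0\}$. Moreover, $J$ is independent of $s$, and $P(J_c=0)=(1-1/G)^{G-1}\ge1/e$. The triangle inequality in $L^2$ gives

$$\delta\ge\frac1e\sum_{c\ge1}P(s=c)\left(V_P(c)-C/G-\sqrt\delta\right)_+^2.$$

As $M\to\infty$, we have $P(s=c)\to1/G$ and $V_P(c)\to r_c$. If $\delta\le C/G$, then $C/G+\sqrt\delta\le2\sqrt{C/G}$, and Eq. (8) follows. If $\delta>C/G$, Eq. (8) is immediate.

**The coefficient of the loss.** Fix $0<\zeta<1/2$. Consider two instances with rewards uniform on $\{0,1\}$ and states uniform on $\{+,-\}$. In the first, $V(\pm)=\frac12\pm\zeta$. In the second, $V\equiv\frac12$.

Let $\ell=\operatorname{logit}(\frac12+\zeta)$. In both instances use $f_{C-1}(\pm)=\pm\ell$, with all other coordinates zero. The excess loss is zero in the first instance and at most $\ell^2/8$ in the second, by Eq. (10). The rule's input has the same law in both. We may assume $A\ge0$, and the triangle inequality gives

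$$\zeta\le\sqrt\delta+\sqrt{A\ell^2/8+\delta}.$$

Letting $\delta\to0$ yields $A\ge8\zeta^2/\ell^2$. Since $\ell/\zeta\to4$ as $\zeta\downarrow0$, we conclude that $A\ge1/2$. ∎

### A.9 PROOF OF PROPOSITION 2

*Proof.* We use Assouad's hypercube argument. After reflecting the rewards if necessary, the set $I=\{c:r_c\ge1/2\}$ has size $d\ge C/2$. Take $I$ as the state space, and let each rollout consist of its state and reward. For $c\in I$, let $\mu_c$ be the point mass at $c$. Let all other $\mu_c$ be uniform.

Put $\zeta=\frac12\min\{1,\sqrt{d/m}\}$. For $\theta\in\{-1,1\}^I$, set

$$x_c=\frac{1+\theta_c\zeta}4,\qquad p_c=\frac{x_c}d\quad(c\in I),\qquad p_0=1-\sum_{c\in I}p_c,$$

and give the remaining classes probability zero. Then $x_c\in[1/8,3/8]$ and $p_0\in[5/8,7/8]$. Furthermore,

$$P_\theta(s=c)=\frac{x_c+p_0}d\ge\frac3{4d},\qquad V_\theta(c)=\frac{r_cx_c}{x_c+p_0}.$$

Changing $\theta_c$ from $-1$ to $1$ increases $x_c$ by $\zeta/2$ and decreases $p_0$. On the stated ranges, $p_0/(x_c+p_0)^2\ge2/5$. The change therefore increases $V_\theta(c)$ by at least $\zeta/10$.

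The $\chi^2$ divergence between these two priors is at most

$$\left(\frac\zeta{2d}\right)^2\left(8d+\frac85\right)\le\frac{12\zeta^2}{5d}.$$

The class-conditional laws are unchanged, so this also bounds the KL divergence for one complete sibling rollout. By Pinsker's inequality, the total variation distance for all $m$ siblings is at most $\sqrt{3/10}<0.55$. The two expected absolute errors at state $c$ consequently sum to at least $0.45\,\zeta/10$.

Pair the sign vectors along each coordinate, average over $\theta$, and sum over states. The average risk is at least

$$d\cdot\frac3{4d}\cdot\frac12\cdot\frac{0.45\,\zeta}{10}>\frac1{200}\min\left\{1,\sqrt{C/G}\right\},$$

where we used $\zeta\ge\frac1{2\sqrt2}\min\{1,\sqrt{C/G}\}$. Some $\theta$ has at least this risk. ∎
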